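# Learning in Games by Following the Once-Perturbed Leader

Claude

*Autonomous unpublished manuscript*

**Abstract.** Follow the Perturbed Leader (FPL) may draw its perturbation once if the losses are fixed in advance. If the losses react to its decisions, it is normally re-randomized in every round. We study what happens when all players of a repeated game run FPL, each with a single initial draw. This is fictitious play from a random starting point. We prove that its regret is sublinear in *every* finite game, so that it finds coarse correlated equilibria, and we determine the worst-case rate. If $d$ is the number of actions minus the number of players, the familiar bound $1/\eta+\eta T$ becomes $1/\eta+(\eta T)^d$. For $d\ge4$ this is tight for every learning rate $\eta\le1$, up to the trivial bound $T$, and the optimal regret is $\Theta(T^{d/(d+1)})$. With the doubling trick, one draw gives almost sure Hannan consistency, even for countable expert classes with arbitrary weights. The usual incrementally adaptive learning rates do not: on an open set of games they suffer linear regret with positive probability.

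## 1 Introduction

In Prediction with Expert Advice, a learner repeatedly selects an expert and is compared with the best expert in hindsight. FPL [Han57, KV03] selects the expert whose randomly perturbed past loss is smallest. Hutter and Poland [HP05] analyze it for countable classes and adaptive learning rates, and they distinguish two ways of randomizing. An *initial* perturbation suffices against an oblivious adversary. An adaptive adversary can infer this perturbation and exploit it, so they use *independent* perturbations in that case and transfer their bounds by a general lemma [HP05, Lem. 12].

The most natural adaptive opponent is another learner. If all players of a game use FPL with an initial perturbation, each player's losses depend on that player's own draw, and the analysis of [HP05] does not apply. For a static learning rate, the resulting process is Brown's fictitious play [Bro51] with random initial scores. It is deterministic from the first round on.

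Fictitious play converges in zero-sum games [Rob51], although it can be very slow [DP14, Wan25, ALW26]. In general games it can have linear regret, because players may switch together and miscoordinate forever [FK93]. Fudenberg and Levine [FL95] and Monderer, Samet and Sela [MSS97] showed that it has no regret *provided* that switches are infrequent. In continuous time the difficulty disappears [MSS97, OvS13]. In discrete time, the classical no-regret procedures randomize afresh in every round [Han57, FL95, HM00]. We know of no earlier sublinear regret bound for simultaneous discrete-time fictitious play that covers all finite games, under any initialization.

We show that a random start makes switches infrequent in every finite game, and we quantify this exactly. Let $d$ be the total number of actions minus the number of players. For $d\ge4$ and $\eta\le1$, the worst-case expected regret is
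$$\Theta_d\big(\min\{T,\ 1/\eta+(\eta T)^d\}\big).$$
The upper bound holds for all $d$. Thus the standard choice $\eta\propto1/\sqrt T$ gives linear regret, while $\eta\propto T^{-d/(d+1)}$ is optimal. We also find that the two standard ways of handling an unknown horizon behave differently here. The doubling trick [CFH+97] works even if the same draw is reused forever, whereas every dynamic learning rate of [HP05] fails.

The proof rests on reversibility. A step of fictitious play can be undone unless two players are close to switching at the same time. Until that happens, the dynamics preserves volume, so it cannot concentrate the initial distribution on the thin set where switches occur. Volume preservation is a known tool for regularized learning in continuous time [MPP18, FVL+20], and simultaneous discrete updates are known to violate it [CP20]. We use the fact that, for fictitious play, the violation is confined to a neighborhood of a set of codimension two.

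Section 2 fixes notation. Sections 3 and 4 develop the tools, which Section 5 combines into regret bounds. Section 6 improves the exponent for games with few coarse correlated equilibria. Section 7 contains the lower bounds, and Section 8 treats adaptive learning rates. Extensions and open problems follow in Sections 9 and 10.

## 2 Setup and Notation

**Setup.** There are finitely many players. Player $p$ has $n_p\ge2$ experts, or actions, and suffers loss $L^p(i,a^{-p})\in[0,1]$ for choosing $i$ when the others choose $a^{-p}$. All $n_p$ are finite except in Theorem 6(ii). The *dimension* of the game is $d:=\sum_p(n_p-1)$.

In round $t$ the players simultaneously choose a profile $a_t$. Player $p$ then observes $s_t^{p,i}:=L^p(i,a_t^{-p})$ for all $i$, and suffers $u_t^p:=s_t^{p,a_t^p}$. Subscripts $1{:}t$ and $<t$ denote sums over time. The regrets are
$$R_T^{p,i}:=u^p_{1:T}-s^{p,i}_{1:T},\qquad R_T:=\max_{p,i}R_T^{p,i}.$$

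**The Hannan set.** The set $\mathcal H$ of coarse correlated equilibria, or *Hannan set*, consists of all distributions $\mu$ on profiles with
$$\sum_a\mu(a)\big[L^p(a^p,a^{-p})-L^p(i,a^{-p})\big]\le0\qquad\forall p,i.\tag{1}$$
It is a nonempty polytope. The empirical distribution of $a_1,\dots,a_T$ violates (1) by at most $R_T/T$.

**The algorithm.** Expert $i$ of player $p$ has a complexity $k^{p,i}$. Complexities are uniform unless stated otherwise. Each player proceeds as follows.

> Draw independent $q^{p,i}\sim\mathrm{Exp}(1)$ once.
>
> In round $t$, choose the $i$ that minimizes the *score* $y_t^{p,i}:=s^{p,i}_{<t}+(k^{p,i}-q^{p,i})/\eta$.

Different players draw independently, and ties go to the smallest index. We write $\sigma:=1/\eta$.

**The state.** Only differences of scores matter. Define $z_t\in\mathbb R^d$ by $z_t^{p,i}:=y_t^{p,i}-y_t^{p,n_p}$ for $i<n_p$. With the convention $z^{p,n_p}=0$, we use the norm
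$$\|z\|:=\max_p\big(\max_iz^{p,i}-\min_iz^{p,i}\big)\ \ge\ \|z\|_\infty .$$
Let $a(z)$ be the profile chosen in state $z$. Then
$$z_{t+1}=F(z_t):=z_t+v(a(z_t)),\qquad v^{p,i}(a):=L^p(i,a^{-p})-L^p(n_p,a^{-p}).$$
Our main upper bound uses only two properties of the field $v$:
$$\|v(a)\|\le1,\qquad\text{and}\qquad v^p(a)\text{ does not depend on }a^p.\tag{2}$$

**List of notation.**

- $w^{p,i}:=q^{p,n_p}-q^{p,i}$, and $Q:=\|w\|\le\max_{p,i}q^{p,i}$.
- $z_1=z_0+\sigma w$, where $z_0$ is deterministic and vanishes for uniform complexities.
- $S_T$ is the number of *switches*, that is, of rounds $t\le T$ with $a_{t+1}\ne a_t$.
- $o_t^p:=y_{t+1}^{p,a_t^p}-\min_iy_{t+1}^{p,i}$ is the *overshoot* of player $p$.
- The *margin* of $p$ at $z$ is the second smallest entry of $z^p$ minus the smallest.
- $W_j$ is the set of states at which at least $j$ players have margin at most 2.
- $\tau:=\min\{t:z_t\in W_2\}$, with $\min\emptyset=\infty$.

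## 3 Regret bounded by Switches

We begin with a pathwise statement. Its upper bound is the be-the-leader argument of [KV03], and the link between regret and switches is that of [FL95, MSS97].

**Lemma 1 (Regret and overshoots).** *For arbitrary initial scores $y_1$, and all $p$ and $i$,*
$$R_T^{p,i}\le S_T+y_1^{p,i}-\min_jy_1^{p,j}\qquad\text{and}\qquad R_T\ge\sum_{t=1}^To_t^p\ge0 .$$
*For uniform complexities, $R_T\le S_T+\sigma Q$.*

**Proof.** Omit the index $p$. Since $a_t$ minimizes $y_t$ and the losses lie in $[0,1]$, we have $0\le o_t\le1$. Moreover, $o_t=0$ unless the player switches. Summing
$$u_t=y_{t+1}^{a_t}-y_t^{a_t}=o_t+\min y_{t+1}-\min y_t$$
gives $u_{1:T}=o_{1:T}+\min y_{T+1}-\min y_1$. All claims now follow from
$$\min s_{1:T}+\min y_1\le\min y_{T+1}\le s^i_{1:T}+y_1^i.\qquad\square$$

## 4 Switches bounded by Volume

Against an oblivious adversary, the distribution of the state is a translate of its initial distribution. In self-play it is cut into pieces which move separately. The next lemma says where these pieces can overlap.

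**Lemma 2 (Reversibility).** *If $z\notin W_2$ and $F(z)=F(z')$, then $z=z'$.*

**Proof.** By (2), $\|z-z'\|\le2$. A player whose margin at $z$ exceeds 2 therefore makes the same choice at $z$ and $z'$. So there is a player $p$ with $a^{-p}(z)=a^{-p}(z')$. By (2), $v^p(a(z))=v^p(a(z'))$, and $F(z)=F(z')$ then gives $z^p=z'^p$. Hence player $p$ also makes the same choice. Thus $a(z)=a(z')$, and so $z=z'$. $\square$

**Lemma 3 (Probability bounded by volume).** *For all integers $m,t\ge1$ and every Borel set $B\subseteq\mathbb R^d$,*
$$P[\,m-1\le Q<m,\ \tau\ge t,\ z_t\in B\,]\le e^{1-m}\sigma^{-d}\operatorname{vol}(B).\tag{3}$$
*For every axis-parallel cube $K$ of side $\ell$,*
$$\operatorname{vol}(W_1\cap K)\le4d^2\ell^{d-1},\qquad\operatorname{vol}(W_2\cap K)\le8d^4\ell^{d-2}.\tag{4}$$

**Proof.** For a player with $n$ experts, integrating out $q^n$ shows that $(w^1,\dots,w^{n-1})$ has density
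$$\int_{\max w}^\infty e^{-\sum_{i=1}^n(x-w^i)}dx=\frac1n\,e^{-\sum_{i=1}^n(\max w-w^i)}\le e^{-(\max w-\min w)},$$
where $w^n=0$. So the density of $z_1$ is at most $e^{1-m}\sigma^{-d}$ wherever $Q\ge m-1$.

Let $A$ be the set of starting points for which $\tau\ge t$ and $z_t\in B$. By Lemma 2, the map $z_1\mapsto z_t$ is injective on $A$. Split $A$ into finitely many Borel pieces according to $(a_1,\dots,a_{t-1})$. On each piece the map is a translation, and the images are disjoint subsets of $B$. Hence $\operatorname{vol}(A)\le\operatorname{vol}(B)$, which proves (3).

If player $p$ has margin at most 2, then $|z^{p,i}-z^{p,j}|\le2$ for some $i<j$. Given the other coordinates, this confines $z^{p,i}$ to an interval of length 4. There are $\sum_p\binom{n_p}2\le d^2$ such constraints. For $W_2$, two constraints of different players must hold. They involve disjoint sets of coordinates, and there are at most $d^4/2$ such pairs. This proves (4). $\square$

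**Theorem 4 (Expected number of switches).** *Let $C_d:=(12d)^{d+1}$. In every game of dimension $d$, for arbitrary real complexities and $\eta T\ge1$,*
$$E[S_T]\le C_d\,(\eta T)^d .$$

**Proof.** A switch in round $t$ requires $z_t\in W_1$. If $\tau\le T$, we use $S_T\le T$. Hence
$$S_T\le\sum_{t=1}^T\Big(\mathbf 1[\tau\ge t,\ z_t\in W_1]+T\cdot\mathbf 1[\tau\ge t,\ z_t\in W_2]\Big).$$
If $Q<m$, then $\|z_t-z_0\|\le m\sigma+T\le2mT$, so $z_t$ lies in a fixed cube of side $4mT$. Lemma 3 gives
$$E[S_T]\le\sum_{m\ge1}e^{1-m}\sigma^{-d}\,T\Big(4d^2(4mT)^{d-1}+8d^4T(4mT)^{d-2}\Big)\le\tfrac32d^44^d(\eta T)^d\sum_{m\ge1}e^{1-m}m^d .$$
The last sum is at most $e^2\int_0^\infty x^de^{-x}dx=e^2d!$. The claim follows from $\frac32e^2\le12$, $d!\le d^{d-1}$ and $d^2\le3^d$. $\square$

The theorem also allows players with a single expert. They have no coordinates and never switch.

## 5 Regret Bounds and Choices for $\eta$

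We use the following fact [HP05, Lem. 1]. For $\mathrm{Exp}(1)$ variables $q^j$ and real numbers $k^j$,
$$E\big[\max_j\{q^j-k^j\}\big]\le1+\ln\sum_je^{-k^j}.\tag{5}$$

**Theorem 5 (Self-play bound for static $\eta$).** *The following bounds hold in every game of dimension $d$.*

*(i) For complexities with $\sum_ie^{-k^{p,i}}\le1$ and for $\eta T\ge1$,*
$$E[R_T^{p,i}]\le k^{p,i}/\eta+C_d(\eta T)^d\qquad\forall p,i.$$

*(ii) For uniform complexities and every $\eta>0$,*
$$E[R_T]\le(1+\ln2d)/\eta+C_d(\eta T)^d .$$

*(iii) For uniform complexities and $\eta=T^{-d/(d+1)}/(12d)$,*
$$E[R_T]\le12d\,(2+\ln2d)\;T^{d/(d+1)} .$$

**Proof.** (i) We have $y_1^{p,i}-\min_jy_1^{p,j}=\sigma\big(k^{p,i}-q^{p,i}+\max_j\{q^{p,j}-k^{p,j}\}\big)$. By (5), its expectation is at most $\sigma k^{p,i}$. Combine Lemma 1 and Theorem 4.

(ii) If $\eta T<1$, use $R_T\le T$. Otherwise use $R_T\le S_T+\sigma Q$. There are at most $2d$ experts in total, so $E[Q]\le1+\ln2d$ by (5).

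(iii) Insert $\eta$ into (ii). $\square$

We next remove the knowledge of $T$. In *FPL with doubling*, time is divided into epochs $j=1,2,\dots$ of length $2^j$. At the start of epoch $j$, each player resets the cumulative losses to zero and adopts the learning rate $\eta_j$. The perturbation $q$ is never redrawn. Part (ii) below needs no knowledge of the game and allows infinite expert classes.

**Theorem 6 (Self-play bound for FPL with doubling).**

*(i) In every game of dimension $d$, the choice $\eta_j=2^{-jd/(d+1)}$ gives $E[R_T]=O_d(T^{d/(d+1)})$ for all $T$.*

*(ii) Let each player have a countable expert class with $\sum_ie^{-k^{p,i}}\le1$, and let $\eta_j=2^{-j}(1+\frac14\ln j)$. In every game there is an almost surely finite random variable $C$ such that*
$$R_T^{p,i}\le C\,(1+k^{p,i})\,\frac{T}{\ln\ln T}\qquad\forall p,i,\quad\forall T\ge16 .$$
*In particular, in every finite game the empirical distribution of play converges to the Hannan set almost surely.*

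**Proof.** Let $S^{(j)}$ be the number of switches of the static run that forms epoch $j$. By Lemma 1, any initial part of this epoch contributes at most
$$S^{(j)}+\big(k^{p,i}-q^{p,i}+\max_l\{q^{p,l}-k^{p,l}\}\big)/\eta_j\tag{6}$$
to the regret against expert $i$.

(i) For uniform complexities, (6) is at most $S^{(j)}+Q/\eta_j$. By Theorem 4, this has expectation $O_d(2^{jd/(d+1)})$. Sum over the epochs with $2^j\le T+1$.

(ii) Put $\Lambda_j:=1+\frac14\ln j$. Call expert $i$ of player $p$ *eligible* in epoch $j$ if
$$q^{p,i}\ge k^{p,i}-k^{p,1}-\Lambda_j .$$
Expert 1 is always eligible. An ineligible expert has a larger score than expert 1 throughout the epoch, and is never chosen.

The total number $D_j$ of eligible experts is nondecreasing in $j$, and
$$E[D_j]\le\sum_pe^{k^{p,1}+\Lambda_j}=O(j^{1/4}).$$
In particular, all required minima are attained almost surely. Markov's inequality gives $P[D_{2^{l+1}}>2^{l/2}]=O(2^{-l/4})$. By Borel–Cantelli, almost surely $D_j\le\sqrt j$ for all large $j$.

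Now condition on the set of experts eligible in epoch $j$. By memorylessness, their perturbations are independent shifted $\mathrm{Exp}(1)$ variables. The shifts can be absorbed into the complexities. So Theorem 4 applies to the finite game formed by these experts, and
$$E\big[S^{(j)}\,\mathbf 1[D_j\le\sqrt j]\big]\le(12\sqrt j\,\Lambda_j)^{\sqrt j+1}=2^{o(j)} .$$
By Markov and Borel–Cantelli again, almost surely $S^{(j)}\le2^{j/2}$ for all large $j$.

The maximum in (6) is almost surely finite by (5). Summing (6) and using $\sum_{j\le J}2^j/\Lambda_j=O(2^J/\Lambda_J)$ proves the bound. In a finite game, it follows that every limit point of the empirical distributions satisfies (1). $\square$

## 6 Games with a Small Hannan Set

The proof of Theorem 4 lets the state range over a cube whose side has order $T$. As long as the regret is small, however, the state stays near a multiple of the polytope
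$$\mathcal V:=\Big\{\sum_a\mu(a)v(a):\mu\in\mathcal H\Big\}\subseteq\mathbb R^d .$$
This gives a better exponent when $\mathcal V$ has low dimension.

**Theorem 7 (Game-dependent bound).** *Let $r:=\dim\mathcal V$. There is a constant $C$, depending only on the game, such that for all $\eta>0$, $T\ge1$ and $x\ge0$,*
$$P\big[R_T>(1+x)/\eta\big]\le C\,\eta^{r+2}T^{r+1}+2d\,e^{-x}.$$
*Hence for every $\delta>0$, a suitable static $\eta$ gives regret $O_\delta(T^{(r+1)/(r+2)})$ with probability at least $1-\delta$.*

**Proof.** We may assume $\sigma\le T$, since otherwise the left side is zero. We have $R_T\le S_T+\sigma Q$ and $P[Q>x]\le2de^{-x}$, so it suffices to bound $P[S_T>\sigma]$.

Hoffman's theorem [Hof52] states that the distance from a point to the solution set of a feasible linear system is at most a constant times the largest violation of a constraint. So for some $\kappa$, every distribution that violates (1) by at most $\varepsilon$ is within $\ell_1$-distance $\kappa\varepsilon$ of $\mathcal H$. Applied to the empirical distribution, this shows that $z_t-z_1$ is within distance $\kappa R_{t-1}$ of $(t-1)\mathcal V$.

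Suppose that $Q<m$ and $S_{t-1}\le\sigma$. Then $R_{t-1}\le2m\sigma$, so $z_t$ is within distance $(1+2\kappa)m\sigma$ of $(t-1)\mathcal V$. For $t\le T$, this neighborhood is covered by $O(m^d(T/\sigma)^r)$ cubes of side $\sigma$. Applying Lemma 3 and summing over $m$ gives
$$P[\tau\ge t,\ S_{t-1}\le\sigma,\ z_t\in W_j]=O\big((T/\sigma)^r\sigma^{-j}\big),\qquad j=1,2.\tag{7}$$

If $S_T>\sigma$, let $t^*$ be the first time with $S_{t^*}>\sigma$. If $\tau\le t^*$, the event in (7) occurs with $j=2$ and $t=\tau$. If $\tau>t^*$, it occurs with $j=1$ for more than $\sigma$ values of $t\le T$. By the union bound and Markov's inequality respectively, each case has probability $O(T(T/\sigma)^r\sigma^{-2})$. $\square$

For example, $r=0$ if the coarse correlated equilibrium is unique. Also $r=0$ in zero-sum polymatrix games with a unique Nash equilibrium. There the marginals of every $\mu\in\mathcal H$ form a Nash equilibrium [CCDP16], and they determine $\sum_a\mu(a)v(a)$.

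## 7 Lower Bounds on FPL in Self-Play

**Binary games.** In this section and the next, each player has two actions, the first called $-$ and the second $+$. Player $p$ then has a single coordinate $z^p$, and chooses $+$ exactly if $z^p>0$. Every field $v:\{-,+\}^d\to[-1,1]^d$ in which $v^p$ does not depend on $a^p$ comes from a game, namely
$$L^p(\mp,a^{-p}):=\tfrac12\big(1\pm v^p(a)\big).\tag{8}$$
So we can specify a game by giving the velocity of each coordinate as a function of the signs of the *other* coordinates. If $z^p$ changes sign between rounds $t$ and $t+1$, then $o_t^p=|z_{t+1}^p|$.

The initial coordinates are independent with density $e^{-|x|/\sigma}/(2\sigma)$, which is at least $1/(2e\sigma)$ on $[-\sigma,\sigma]$. Each coordinate always differs from its initial value by an element of a fixed countable set. So almost surely no coordinate is ever zero.

**A dominant action.** Consider a player with $v^p\equiv1$, whose actions $-$ and $+$ have losses 1 and 0. With probability $1/(2e)$ we have $z_1^p<-\sigma$. Therefore, in any game with such a player,
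$$P\big[R_T\ge\min\{\sigma,T\}\big]\ge1/(2e).\tag{9}$$

To match the term $(\eta T)^d$, a game must use up the volume that Theorem 4 allows. The game below squeezes one coordinate $d-1$ times, each time by a factor of order $\eta T$. It then uses this coordinate to make two players switch in the same round.

**Theorem 8 (Matching lower bound).** *For every $d\ge4$ there is $\gamma_d>0$ with the following property. For all $T\ge1$ and $0<\eta\le1$, some binary game with $d$ players has*
$$E[R_T]\ge\gamma_d\min\{T,\ 1/\eta+(\eta T)^d\}.$$

**Proof.** Put $h:=d-1\ge3$. If $\sigma>T/(100h)$, then $(T/\sigma)^d\le(100h)^d$, and (9) suffices. So assume
$$\varepsilon:=50h\sigma/T\le\tfrac12 .$$
By (9), it remains to find a game with $E[R_T]=\Omega_d(\min\{T,(T/\sigma)^d\})$.

*The game.* Name the coordinates $b,c_1,\dots,c_h$, and put $\theta_j:=(-1)^{h-j}$. While $c_h<0$, the velocities are as follows.

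- $b$ has velocity $\theta_j\varepsilon^j$, where $j$ is the least index with $c_j<0$.
- $c_j$ has velocity 1 if $\operatorname{sgn}b=\theta_j$, all $c_i$ with $i<j$ are positive, and all $c_i$ with $i>j$ are negative. Otherwise it has velocity 0.

While $c_h>0$, the rule for $c_h$ is unchanged, and $c_3,\dots,c_{h-1}$ have velocity 0. The remaining velocities are as follows.

- $c_2$ has velocity $-\mathbf 1[c_1<0]$.
- If $c_2>0$, then $c_1$ has velocity $-1$ and $b$ has velocity $\mathbf 1[c_1<0]$.
- If $c_2<0$, then $c_1$ has velocity $\operatorname{sgn}b$ and $b$ has velocity $\operatorname{sgn}c_1$.

No velocity depends on the sign of its own coordinate, so this defines a game.

*The start.* Put $\lambda:=\min\{\sigma,\varepsilon^{-h}/4\}$. Consider the event that initially
$$-\sigma<\theta_1b<0,\qquad-\sigma<c_j<0\ \ (j<h),\qquad-\lambda<c_h<0 .$$
Its probability is at least $(2e)^{-d}\lambda/\sigma$. We follow the play on this event.

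*Squeezing.* Stage $j$ is the period in which exactly $c_1,\dots,c_{j-1}$ are positive among the $c_i$. We claim that it starts with $\operatorname{sgn}b=-\theta_j$ and $|b|\le3\sigma\varepsilon^{j-1}$. This holds for $j=1$.

During stage $j$, only $b$, $c_{j-1}$ and $c_j$ can move, and the last two only move upward. Within $3\sigma/\varepsilon+1$ rounds, $b$ changes sign, and then $|b|\le\varepsilon^j$. Only now does $c_j$ leave its initial value $c_j^0$. It becomes positive within $|c_j^0|+1$ further rounds. So the stage ends with
$$\operatorname{sgn}b=\theta_j,\qquad|b|\le(|c_j^0|+2)\,\varepsilon^j\le3\sigma\varepsilon^j .$$
This proves the claim.

The $h$ stages take at most $D:=6h\sigma/\varepsilon$ rounds in total. At their end, $0<c_1,c_2\le D$, and $b$ has a value $\beta$ with
$$0<\beta\le(\lambda+2)\varepsilon^h\le\tfrac12 .$$
From then on $c_h$ stays positive.

*Miscoordination.* Now $c_1$ decreases until it has a value $-\alpha\in(-1,0)$, while $b$ and $c_2$ rest. This takes at most $D+1$ rounds. Next, $c_2$ becomes negative after some number $l\le D+1$ of rounds, and it stays negative. Meanwhile $(c_1,b)$ has moved to $(-\alpha-l,\beta+l)$. It returns to $(-\alpha,\beta)$ in $l$ rounds. After that it alternates forever between $(-\alpha,\beta)$ and $(1-\alpha,\beta-1)$.

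The alternation begins after at most $4D+3\le25h\sigma/\varepsilon=T/2$ rounds. Two consecutive overshoots of $b$ then sum to 1. Since $T\ge300$, Lemma 1 gives $R_T\ge\lfloor T/4\rfloor\ge T/5$. As $R_T\ge0$ always,
$$E[R_T]\ge\frac{T}{5(2e)^d}\,\min\Big\{1,\ \frac1{4\sigma}\Big(\frac{T}{50h\sigma}\Big)^{d-1}\Big\}.\qquad\square$$

Together with Theorem 5(ii), this determines the worst case.

**Corollary 9 (Worst-case regret in self-play).** *For $d\ge4$, $T\ge1$ and $0<\eta\le1$, the supremum of $E[R_T]$ over all games of dimension $d$ is*
$$\Theta_d\big(\min\{T,\ 1/\eta+(\eta T)^d\}\big).$$
*Its infimum over these $\eta$ is $\Theta_d(T^{d/(d+1)})$.*

The game in Theorem 8 depends on $\eta T$ and has very small loss differences. Neither feature is needed for the exponent to approach 1.

**Theorem 10 (Lower bound in a fixed game).** *For every $h\ge2$ there are a binary game with $h+3$ players and losses in $\{0,\frac14,\frac12,\frac34,1\}$, and constants $C,\gamma>0$, such that for all $0<\eta\le1$:*

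*(i) With probability at least $\gamma$, we have $R_T\ge T/4-C\eta^{-h/(h-1)}$ for all $T$.*

*(ii) For every $T$, we have $P[R_T\ge\gamma T^{1-1/h}]\ge\gamma$.*

**Proof.** One player has $v^p\equiv1$ and does not affect the others. Then (ii) follows from (i) if $C\sigma^{h/(h-1)}\le T/8$, and from (9) otherwise. We prove (i).

*The game.* Name the other coordinates $b,b',c_1,\dots,c_h$. We describe the doubled state $2z$, whose velocities will lie in $\{0,\pm1,\pm2\}$. Since these are integers, replacing each coordinate $x$ by $\lfloor x\rfloor+\frac12$ changes no sign at any time. So we may compute with half-integers.

For $1\le j\le h$, let $P_j$ be the sign pattern of $(c_1,\dots,c_h)$ in which exactly the first $j-1$ entries are positive. Put $P_{j+h}:=-P_j$, and read the index modulo $2h$. Then $P_{j+1}$ arises from $P_j$ by flipping a single coordinate, which we call *timer $j$*. Timers $j$ and $j+h$ are the same coordinate.

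Stage $j$ is the period in which the pattern is $P_j$. The table gives the velocity of $b$ and a set $G_j$ of sign patterns of $(b,b')$. Here $\theta_j:=(-1)^{j+1}$.

| Stage | Velocity of $b$ | $G_j$ |
|---|---|---|
| $j=1$ | $-\operatorname{sgn}b'$ | $\{(+,-),(-,+)\}$ |
| $j=2$ | $\operatorname{sgn}b'$ | $\{(-,-)\}$ |
| $3\le j\le2h$ | $2\theta_j$ if $\operatorname{sgn}b'=\theta_j$, else $\theta_j$ | $\{(\theta_j,\theta_j)\}$ |

The velocity of $b'$ is defined symmetrically. Timer $j$ moves at speed 1, in the direction of its sign in $P_{j+1}$, whenever the other $c_i$ agree with $P_j$ and the signs of $(b,b')$ lie in $G_j$. The conditions for $j$ and $j+h$ are disjoint because $h\ge2$. All unspecified velocities are zero. No velocity depends on the sign of its own coordinate.

*The stages.* With probability at least $(2e)^{-h-2}$, all these coordinates of $z_1$ lie in $(-\sigma,0)$. Assume this. Then the integer *gap* $g:=\big||b|-|b'|\big|$ is initially at most $2\sigma$.

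Each stage $j$ starts with the pair $(b,b')$ in $G_{j-1}$, and both coordinates move toward zero at speed 1. What happens next depends on the stage.

- *Stage 1.* If $g=0$, both coordinates change sign together, reverse together, and alternate forever. Timer 1 never moves, so the stage never ends. We say that the pair is *caught*. If $g\ge1$, only the coordinate nearer to zero changes sign, and the other turns back. The pair enters $G_1$ with gap $g-1$, and the coordinate that changed sign is still at least as near to zero as the other.
- *Stage 2.* If the gap is zero, the pair is caught in the same way. Otherwise the same coordinate changes sign again. The pair enters $G_2$, and the gap drops by 1.
- *Stages $j\ge3$.* Measure positions in the direction $\theta_j$. When the nearer coordinate reaches $\frac12$, the other is at $\frac12-g$. They move at speeds 1 and 2 for $\lceil g/2\rceil$ rounds, after which the pair is in $G_j$ with gap $\lfloor g/2\rfloor$.

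Once in $G_j$, both coordinates move away from zero at a common speed of at most 2. The stage ends when timer $j$ changes sign.

So a full cycle of $2h$ stages divides the gap by at least $4^{h-1}$. After
$$M:=\Big\lfloor\frac{\log_4(2\sigma)}{h-1}\Big\rfloor+1$$
cycles the gap is zero. The pair is therefore caught in the following stage at the latest.

*The time.* Number the stages consecutively, and let $l_j$ be the number of rounds of stage $j$ spent in $G_j$. We have $l_j=O(\sigma)$ for $j\le h$. On entering $G_j$, the nearer coordinate has absolute value at most $\frac32$. Hence in stage $j+1$ the pair leaves $G_j$, or is caught, within $2l_j+2$ rounds. During these rounds timer $j$ keeps moving away from zero. It then rests until stage $j+h$. Therefore
$$l_{j+h}\le2l_j+3 .$$
So stage $j$ takes $O(\sigma2^{j/h})$ rounds, and the pair is caught within $O(h\sigma4^M)=O(h\sigma^{h/(h-1)})$ rounds.

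From then on, the original coordinate $b$ moves by $\pm\frac12$ and changes sign in every round. Two consecutive overshoots sum to $\frac12$, and Lemma 1 gives (i). $\square$

By part (i), no fixed amount of initial noise suffices for an infinite horizon. In this game, a fraction of the starting points that is bounded away from zero ends in permanent miscoordination, however widely the points are spread.

## 8 Adaptive Learning Rate

The remedy suggested by [HP05] is to let the noise grow gradually. Player $p$ then minimizes $s_{<t}^{p,i}-q^{p,i}/\eta_t^p$, where $\eta_t^p$ may depend on the history. We call the learning rates *incremental* if there is a constant $B$ such that always
$$1/\eta_1^p\le B\qquad\text{and}\qquad|1/\eta_{t+1}^p-1/\eta_t^p|\le B .$$
This includes $\eta_t\propto t^{-\alpha}$ for every $0\le\alpha\le1$. It also includes the time-dependent, self-confident and best-loss rates of [HP05, Thms. 6–8].

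Growing noise adds a drift to the state. We construct a miscoordination cycle that measures such a drift and corrects it.

**Theorem 11 (Incremental learning rates fail).** *There is a nonempty open set of binary games with six players in which, for all incremental learning rates,*
$$P\big[R_T\ge T/13\ \text{ for all }T\big]>0 .$$

**Proof.** *The game.* Index the players by $0,\dots,5$ modulo 6, and identify signs with $\pm1$. Let $e_j$ be the $j$th unit vector, and let $\pi$ be the cyclic shift with $\pi e_j=e_{j+1}$. Put
$$x:=(0,1,-1,-1,-1,-1),\qquad f_\pm:=x\pm e_0,$$
$$g_+:=(1,1,-1,-1,1,1),\qquad g_-:=(1,1,-1,1,-1,1).$$
Define a field $V$ on 25 profiles by $V(1,\dots,1):=x$ and
$$V(\pi^jf_\pm):=\pi^j(g_\pm-x),\qquad V(\pi^jg_\pm):=\pi^j\big(\pi x-g_\pm\mp\tfrac14e_0\big).$$

These profiles are distinct, and have 1, 2, 4 or 6 positive entries. Up to a shift, only two pairs of them differ in a single coordinate:

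- $f_-$ and $f_+$ differ in coordinate 0, where $V$ equals 1 at both.
- $f_-$ and $\pi f_+$ differ in coordinate 2, where $V$ equals 0 at both.

So $V$ extends to all profiles, with $|V^p|\le\frac94$, in such a way that $V^p$ does not depend on $a^p$. Take the game (8) for $v=V/3$, whose losses lie in $[\frac18,\frac78]$. Our open set consists of all games whose losses differ from these by less than $1/576$.

*The play.* With positive probability, $0<w^p<1/(288B)$ for all $p$. Assume this, and put $Z_t:=3z_t$. Then all entries of $Z_1$ lie in $(0,\frac1{96})$, and
$$Z_{t+1}=Z_t+V(a_t)+\xi_t,\qquad\|\xi_t\|_\infty\le\tfrac1{48}.$$
Indeed, the change of the game and the change of the learning rate each contribute at most $\frac1{96}$ to $\xi_t$.

We claim that for $t=2j+2$ and $j\ge0$,
$$Z_t=\pi^jx+\Delta_t,\qquad Z_{t+1}=\pi^jg_\pm+\Delta_{t+1},$$
where the sign is $+$ exactly if $\Delta_t^j>0$, and all errors satisfy $\|\Delta\|_\infty<1$.

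In round 1 all players choose $+$, so $Z_2=x+\Delta_2$ with $\Delta_2=Z_1+\xi_1$. As long as the errors are below 1, the profiles in rounds $t$ and $t+1$ are $\pi^jf_\pm$ and $\pi^jg_\pm$. Hence the claimed form persists, with
$$\Delta_{t+1}=\Delta_t+\xi_t,\qquad\Delta_{t+2}=\Delta_{t+1}+\xi_{t+1}\mp\tfrac14e_j .$$
Thus each coordinate of the error is inspected once every 12 rounds, and is then moved by $\frac14$ against the sign that was found.

At the first inspection its absolute value is at most $12/48$. If it is at most $\frac12$ at one inspection, then at the next it is at most $\frac14+12/48=\frac12$. In between it never exceeds $\frac12+\frac1{48}$. The claim follows by induction.

*The regret.* The inner product $a\cdot V(a)$ equals $-3,-3,-5,-\frac{37}4,-\frac{35}4$ at $(1,\dots,1)$, $f_+$, $f_-$, $g_+$, $g_-$ respectively, and it is invariant under shifts of the last four. So the field $\tilde v$ of the actual game satisfies $a_t\cdot\tilde v(a_t)\le-1+\frac1{48}$ in every round. Comparing each player with the average of that player's two actions gives
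$$6R_T\ge-\frac12\sum_{t=1}^Ta_t\cdot\tilde v(a_t)\ge\frac{47}{96}\,T .$$
Hence $R_T\ge T/13$. $\square$

## 9 Miscellaneous

**Changing games.** Lemma 2 concerns a single step and uses only (2). So Theorems 4–6 remain true, with the same proofs, if the loss functions change from round to round in any way fixed in advance. The players may thus face an oblivious adversary and each other at the same time.

**Random prior beliefs.** Fictitious play is often initialized with fictitious observations instead of scores. Let player $p$ start with independent weights $\sigma q^{p,b}$ on the profiles $b$ of the other players, where $q^{p,b}\sim\mathrm{Exp}(1)$. In each round the player best responds to the weights, and then adds 1 to the weight of the observed profile.

Take the weights as the state, with norm $\max_p\|z^p\|_1$ and dimension $d':=\sum_p\prod_{p'\ne p}n_{p'}$. Define the margin as the $\ell_1$-distance to the nearest hyperplane on which two actions with different loss vectors tie. Then (2), Lemma 2 and the density bound behind (3) hold as before, with $Q:=\|q\|$. A margin of at most 2 means that $|\nu\cdot z^p|\le2\|\nu\|_\infty$ for one of finitely many normals $\nu$. This again confines one coordinate to an interval of length 4, so (4) holds with other constants. Finally, the initial scores of a player differ by at most $\sigma Q$. The proof of Theorem 5(ii) therefore gives
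$$E[R_T]=O\big(\sigma+(T/\sigma)^{d'}\big),$$
with a constant that depends only on the numbers of actions.

## 10 Discussion and Open Problems

Table 1 compares our results with the known bounds for FPL.

| Opponents | Perturbation | Learning rate | Regret |
|---|---|---|---|
| oblivious | initial | static or incremental | $O(\sqrt T)$ [KV03, HP05] |
| adaptive | independent | static or incremental | $O(\sqrt T)$ [HP05] |
| self-play | initial | best static | $\Theta(T^{d/(d+1)})$ for $d\ge4$ (Cor. 9) |
| self-play | initial | doubling | $O(T^{d/(d+1)})$ (Thm. 6) |
| self-play | initial | any incremental | $\Omega(T)$ with positive probability (Thm. 11) |

*Table 1: Worst-case dependence of the regret on $T$, for finite expert classes.*

**Initial versus independent randomization.** Fresh randomness is not needed for best-responding players to reach the Hannan set. It does determine how fast they get there. To reach expected average regret $\varepsilon$ in all games of a given dimension $d\ge4$, static FPL needs $\Theta_d(\varepsilon^{-(d+1)})$ rounds with one draw. With independent draws, $O_d(\varepsilon^{-2})$ rounds suffice.

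**Two players.** The upper bounds hold for all numbers of players and actions. The lower bounds use at least four players with two actions each. We do not know whether the exponent $d/(d+1)$ is attained by two-player games, or whether Theorem 11 has a two-player version.

**Fixed games.** If the game may not depend on $T$, then for $d\ge5$ the worst exponent lies between $1-\frac1{d-3}$ and $1-\frac1{d+1}$, by Theorems 10 and 5. Its exact value is open. So is the question whether the exponent $\frac{r+1}{r+2}$ of Theorem 7 is sharp for each $r$.
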